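# Wavelet frame shrinkage and nonlinear diffusions: error bounds for nonexpansive shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Jiang, and Shen [Multiscale Model. Simul., 15 (2017), pp. 606–660] proved that iterative tight frame shrinkage converges to a second-order nonlinear diffusion on the square. Their theorem assumes smoothness of solutions and gives no rate. We prove a quantitative theorem for diffusions of any order in any dimension, with no smoothness hypothesis. Take periodic data, a tensor-product tight frame, and any nonexpansive shrinkage functions that fix the origin and act channel by channel. Then the $L^2$ error is at most a constant times the $L^2$ modulus of continuity of the initial data at the mesh-size $h$. The constant is independent of time, of the time step, and of the shrinkage functions. We also characterize the filter banks with this property. For the second-order Dirichlet problem with odd fluxes, the analogous bound holds under odd reflection, while zero padding gives $O(\sqrt{h\log(1/h)})$ for $H_0^1$ data on bounded time intervals. For nonexpansive channel-mixed shrinkage of gradient type we obtain a slower rate, for periodic data and bounded times. Two-dimensional examples with B-spline framelets show that the periodic and reflected rates are sharp, and that the exponent $1/2$ for zero padding cannot be raised for all spline orders simultaneously.

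## 1. Introduction

Wavelet shrinkage and nonlinear diffusion are two standard ways of removing noise from an image while keeping its edges. Their relation was studied for Haar wavelets in [18] and for one-dimensional frames in [13]. The corresponding variational models were connected in [10]. Dong, Jiang, and Shen [12] then gave a general dictionary between shrinkage functions and nonlinear evolution equations.

Most entries of that dictionary are consistency statements. Convergence is proved in [12, Theorem 4.11] for the Dirichlet problem

$$u_t=\partial_1\big[g_1((\partial_1u)^2)\partial_1u\big]+\partial_2\big[g_2((\partial_2u)^2)\partial_2u\big]\quad\text{in }(0,1)^2. \tag{1.1}$$

There the $g_\ell$ are smooth, $0<(pg_\ell(p^2))'\le B$, the frame is a tensor-product tight frame, and the shrinkage functions are nonexpansive. It is also assumed that smooth data give smooth solutions. No rate is obtained.

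Qualitative convergence of convex gradient flows can be approached by variational convergence [1]. Rates are more delicate, because the equation may degenerate and the frame discretization does not control the most oscillatory grid functions. For implicit time discretization alone, optimal bounds are due to [17, 15]. For finite element approximations of the total variation flow, [4, 5] give order $h^{1/6}$ for bounded $BV$ data, and $h^{1/4}$ in the anisotropic Cartesian case; see [3, section 2.F]. Stationary problems are treated in [19, 5, 2, 11]. The closest estimate known to us is that of Dominguez and Milman [11, Theorem 1.1]. They bound the error of the piecewise constant discretization of the stationary anisotropic Rudin–Osher–Fatemi model by the modulus of continuity of the datum.

This paper has three contributions. First, for periodic data, tensor-product tight frames, and channelwise nonexpansive shrinkage fixing the origin, Theorem 3.4 states that

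$$\sup_{k\ge0}\|U^k-u(k\tau)\|_{L^2}\le C\sup_{|y|\le h}\|u_0(\cdot+y)-u_0\|_{L^2}.$$

Here $U^k$ are the iterates, $\tau$ is the time step, and $u$ solves the associated diffusion equation, which may have any order. The constant depends only on the filters and the sampling function. Thus the error is $O(h)$ for $H^1$ data and $O(h^{1/2})$ for bounded $BV$ data, uniformly in time and in the nonlinearity.

Second, Theorem 4.1 treats (1.1) with its Dirichlet condition, under both odd reflection and zero padding. It removes the smoothness and strict monotonicity hypotheses of [12, Theorem 4.11] and supplies rates. Theorem 4.2 gives rates on the torus for channel-mixed nonexpansive shrinkage derived from a potential.

Finally, we prove lower bounds. They show that channel mixing can lower the rate, and that zero padding loses first-order accuracy for B-spline framelets of order at least three, even for the heat equation. We do not determine the exact zero padding rate for a fixed spline order. Backward diffusions and bi-frames are not covered.

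Several ingredients come from earlier work. The comparison functional is an $L^2$ form of Kuznetsov's doubling of variables [14]. Energy comparison by averaging and dilation is used for total variation in [19, 4, 5], and telescoping of energies in [17, 15]. Exponents like that of Theorem 4.2 occur in the linear theory [8]. Numerical boundary layers for hyperbolic problems are studied in [7].

Section 2 fixes the setting and explains the method. Section 3 proves the main estimate, section 4 extends it, and section 5 contains the lower bounds.

## 2. Preliminaries and main ideas

### 2.1. Filter banks and vanishing moments

Let $q^{(0)},\dots,q^{(L)}$ be real, finitely supported filters on $\mathbb Z^d$, with symbols $\hat q(\theta)=\sum_jq[j]e^{ij\cdot\theta}$. We call them a *bank* if

$$\sum_{\ell=0}^L|\hat q^{(\ell)}|^2=1,\qquad \hat q^{(\ell)}(\theta)=C_\ell(i\theta)^{\beta_\ell}+O(|\theta|^{|\beta_\ell|+1})\quad(1\le\ell\le L), \tag{2.1}$$

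where $C_\ell\ne0$ and $|\beta_\ell|\ge1$. In the terminology of [12], this is an undecimated tight frame filter bank with vanishing moments of orders $\beta_\ell$.

**Definition 2.1.** A bank is *divisible* if there are finitely supported filters $b^{(\ell)}$ with

$$\hat q^{(\ell)}(\theta)=\hat b^{(\ell)}(\theta)\prod_{\nu=1}^d(e^{i\theta_\nu}-1)^{\beta_{\ell,\nu}}\qquad(1\le\ell\le L).$$

It has *accuracy* $r\ge1$ if, for some $a\in\mathbb R^d$ and all $\ell\ge1$,

$$e^{-ia\cdot\theta}\hat q^{(\ell)}(\theta)=C_\ell(i\theta)^{\beta_\ell}+O(|\theta|^{|\beta_\ell|+r}).$$

Every bank has accuracy $1$. Every tensor-product bank is divisible, since its univariate factors have zeros of orders $\beta_{\ell,\nu}$ at the origin.

The *B-spline bank of order* $m$ [16] consists, up to immaterial signs, of the tensor products of

$$\binom m\alpha^{1/2}e^{i\varsigma\theta/2}\Big(i\sin\frac\theta2\Big)^\alpha\Big(\cos\frac\theta2\Big)^{m-\alpha},\qquad0\le\alpha\le m,\quad\varsigma=m\bmod2.$$

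It has accuracy $2$, and its filters $b^{(\ell)}/C_\ell$ are nonnegative.

### 2.2. Iterative shrinkage and its diffusion equation

We work on $\mathbb T=(\mathbb R/2\mathbb Z)^d$, with $1/h\in\{2,3,\dots\}$. Unmarked norms are $L^2$ norms, and

$$\omega(v,\delta)=\sup_{|y|\le\delta}\|v(\cdot+y)-v\|.$$

A grid vector is identified with a function that is constant on the cells $hj+[-h/2,h/2)^d$. Its norm is then the $\ell_{2,h}$ norm of [12]. As in that paper, we sample with a fixed tensor-product B-spline $\phi$:

$$(T_hv)_j=\int v(hj+hy)\phi(y)\,dy.$$

Jensen's inequality gives $\|T_hv\|\le\|v\|$ and $\|T_hv-v\|\le C\omega(v,h)$. In sections 2–4, $C$ depends only on the bank and on $\phi$.

Put $W_\ell v=\sum_jq^{(\ell)}[j]v(\cdot+hj)$ and $c_\ell=C_\ell h^{|\beta_\ell|}$. Given $\tau>0$ and a potential $F:\mathbb R^L\to\mathbb R$, define the shrinkage map

$$S(\zeta)=\zeta-\nabla f(\zeta),\qquad f(\zeta)=\tau F(\zeta_1/c_1,\dots,\zeta_L/c_L). \tag{2.2}$$

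The algorithm is

$$U^{k+1}=W_0^*W_0U^k+\sum_{\ell=1}^LW_\ell^*S_\ell(W_1U^k,\dots,W_LU^k). \tag{2.3}$$

It is defined on all of $L^2(\mathbb T)$ and preserves grid vectors. The associated equation is

$$u_t=\sum_{\ell=1}^L(-1)^{1+|\beta_\ell|}\partial^{\beta_\ell}\big[(\partial_\ell F)(\mathcal Du)\big],\qquad\mathcal D=(\partial^{\beta_1},\dots,\partial^{\beta_L}). \tag{2.4}$$

The following assumption is in force throughout.

**Assumption 2.2.** $F\in C^1$, $F(0)=0$, $\nabla F(0)=0$, and $S$ is nonexpansive on $\mathbb R^L$.

The shrinkage is *channelwise* if $F(p)=\sum_\ell F_\ell(p_\ell)$. For any $h$ and $\tau$, every family of 1-Lipschitz functions $S_\ell:\mathbb R\to\mathbb R$ with $S_\ell(0)=0$ arises in this way. If $F_\ell'(p)=pg_\ell(p^2)$, then (2.2) is the dictionary [12, (3.10)], and nonexpansiveness is the stability condition [12, Assumption 4.5].

Assumption 2.2 makes $\nabla f$ monotone and 2-Lipschitz. Hence $F$ is convex and $0\le f(\zeta)\le|\zeta|^2$. We write $B$ for the least Lipschitz constant of $\nabla F$. Set

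$$D_\ell=W_\ell/c_\ell,\qquad E_h(U)=\int F(D_1U,\dots,D_LU),\qquad J=\tau E_h.$$

By (2.1), the algorithm reads $U^{k+1}=U^k-\nabla J(U^k)$. The functional $J$ is convex, its gradient is 2-Lipschitz, and

$$0\le J(U)\le\sum_{\ell\ge1}\|W_\ell U\|^2\le C\omega(U,h)^2. \tag{2.5}$$

Let $E$ be the lower semicontinuous envelope in $L^2(\mathbb T)$ of the functional $\int F(\mathcal Dv)$ on smooth functions. If $F$ involves only derivatives of order at most $n$, then $E(v)=\int F(\mathcal Dv)$ on $H^n$. One inequality follows by density, and the other by mollification and Jensen's inequality.

The *solution* of (2.4) is the gradient flow $u_t\in-\partial E(u)$. By [9, Chapter III], it exists uniquely for every $u_0\in L^2$ and defines a nonexpansive semigroup. The energy $E(u(t))$ is nonincreasing and is finite for $t>0$. Integrating the subgradient inequality gives

$$\|u(t')-z\|^2-\|u(t)-z\|^2\le2(t'-t)\big[E(z)-E(u(t'))\big] \tag{2.6}$$

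for $0\le t<t'$ and all $z$. Since the semigroup commutes with translations,

$$\|u(t,\cdot+y)-u(t)\|\le\|u_0(\cdot+y)-u_0\|. \tag{2.7}$$

### 2.3. Difference from truncation error analysis

A Taylor expansion of the solution needs derivatives that (2.4) does not provide. We construct instead one self-adjoint averaging operator $K$, at scale $h$, with

$$E_h(Kv)\le E(v)\qquad\text{and}\qquad E(Kv)\le E_h(v).$$

Each evolution is then tested with the $K$-average of the other, and the energies cancel. Nothing accumulates in time, and no bound on the nonlinearity enters.

## 3. Convergence analysis

An *admissible average* is an operator $Kv=\int v(\cdot+y)\,d\rho(y)$, where $\rho$ is an even probability measure with nonnegative Fourier transform. Thus $K=K^*$ and $0\le K\le I$. We associate with it

$$N(v)=\int\|v(\cdot+y)-v\|^2\,d\rho(y)=2\langle v-Kv,v\rangle.$$

### 3.1. Consistency

**Proposition 3.1.** *For a divisible bank there is an admissible average $K$ with $N(v)\le C\omega(v,h)^2$ such that, for every channelwise $F$ and every smooth $v$,*

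$$E_h(Kv)\le E(v),\qquad E(Kv)\le E_h(v).$$

*Proof.* For a finite signed measure $\mu$, write $[\mu]v=\int v(\cdot+hy)\,d\mu(y)$. We have

$$v(x+he_\nu)-v(x)=h\int_0^1\partial_\nu v(x+hse_\nu)\,ds,\qquad\hat b^{(\ell)}(0)=C_\ell.$$

Divisibility therefore gives $D_\ell=[\kappa_\ell]\partial^{\beta_\ell}$, where $\kappa_\ell$ is a compactly supported signed measure of mass one. Let $\check\kappa_\ell$ be its reflection, and put

$$\kappa=\kappa_1*\check\kappa_1*\dots*\kappa_L*\check\kappa_L.$$

Let $\kappa_\ell'$ be the same convolution with the factor $\kappa_\ell$ omitted.

We remove the signs with the density $G(y)=(\gamma/2)^de^{-\gamma|y|_1}$. If $\mu$ has mass one and is supported in $|y|_1\le R$, then

$$|G*\mu-G|\le(e^{\gamma R}-1)\,|\mu|(\mathbb R^d)\,G.$$

So $G*\mu$ is a probability density for small $\gamma$. Fix $\gamma$ so that this holds for the finitely many measures $\kappa$, $\kappa*\kappa_\ell$, and $\kappa_\ell'$.

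Let $K=[G*\kappa]$. The density $G*\kappa$ is even and has Fourier transform $\hat G\prod_\ell|\hat\kappa_\ell|^2\ge0$, so $K$ is admissible. Its second moment is finite and $\omega(v,h|y|)\le(1+|y|)\omega(v,h)$, which bounds $N$. Finally,

$$D_\ell K=[G*\kappa*\kappa_\ell]\,\partial^{\beta_\ell},\qquad\partial^{\beta_\ell}K=[G*\kappa_\ell']\,D_\ell. \tag{3.1}$$

Apply Jensen's inequality to each $F_\ell$ separately, and integrate. ∎

### 3.2. Stability

Assumption 2.2 allows the largest stable step, for which the iterates may oscillate forever. We handle this by comparison with an iteration of half the step.

**Lemma 3.2.** *Let $J\ge0$ be a convex function on a Hilbert space, with 2-Lipschitz gradient. Let*

$$U^{k+1}=U^k-\nabla J(U^k),\qquad y^{j+1}=y^j-\tfrac12\nabla J(y^j),\qquad y^0=U^0.$$

*Both iteration maps are nonexpansive. For every $w$,*

$$\|y^{j+1}-w\|^2-\|y^j-w\|^2\le J(w)-J(y^{j+1}). \tag{3.2}$$

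*Moreover,*

$$\sum_{j\ge0}\|y^{j+1}-y^j\|^2\le J(U^0),\qquad\sup_k\|U^k-y^{2k+1}\|^2\le J(U^0). \tag{3.3}$$

*Proof.* We use the standard inequalities [6, Theorem 18.15]

$$\tfrac14\|\nabla J(x')-\nabla J(x)\|^2\le J(x')-J(x)-\langle\nabla J(x),x'-x\rangle\le\|x'-x\|^2.$$

Adding the left inequality to its copy with $x,x'$ exchanged gives nonexpansiveness. Put

$$x^\flat=x-\tfrac12\nabla J(x),\qquad H(x)=J(x)-\tfrac14\|\nabla J(x)\|^2.$$

The right inequality gives $0\le J(x^\flat)\le H(x)$. Together with $J(x)\le J(w)+\langle\nabla J(x),x-w\rangle$, this proves (3.2). Taking $w=y^j$ and summing proves the first part of (3.3).

The left inequality can be rewritten as

$$\langle\nabla J(x),(x')^\flat-x^\flat\rangle\le H(x')-H(x). \tag{3.4}$$

With $x=y^{j+1}$ and $x'=y^j$, it shows that $H_j=H(y^j)$ is nonincreasing. Set $e^k=U^k-y^{2k+1}$ and

$$g=\nabla J(U^k),\quad a=\nabla J(y^{2k+1}),\quad b=\nabla J(y^{2k+2}),\quad z=(U^k)^\flat,\quad w=\tfrac12(y^{2k+1}+y^{2k+3}).$$

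Then $\|e^{k+1}\|^2-\|e^k\|^2=\langle a+b-2g,z-w\rangle$. By (3.4),

$$\begin{aligned}2\langle g,w-z\rangle&\le H_{2k}+H_{2k+2}-2H(U^k),\\ \langle a,z-y^{2k+2}\rangle&\le H(U^k)-H_{2k+1},\\ \langle b,z-y^{2k+3}\rangle&\le H(U^k)-H_{2k+2}.\end{aligned}$$

Since $y^{2k+2}-w=(b-a)/4$ and $y^{2k+3}-w=-(a+b)/4$, we also have

$$\langle a,y^{2k+2}-w\rangle+\langle b,y^{2k+3}-w\rangle=-\tfrac14(\|a\|^2+\|b\|^2)\le0.$$

Adding these four relations gives

$$\|e^{k+1}\|^2-\|e^k\|^2\le H_{2k}-H_{2k+1}\le H_{2k}-H_{2k+2}.$$

Hence $\|e^k\|^2\le\|e^0\|^2+H_0=J(U^0)$. ∎

### 3.3. Convergence

The next proposition allows a defect in the energy inequalities, for use in section 4.2.

**Proposition 3.3.** *Let $K$ be an admissible average and $\alpha\ge0$. Suppose that, for smooth $v$,*

$$E_h(Kv)\le E(v)+\alpha N(v),\qquad E(Kv)\le E_h(v)+\alpha N(v). \tag{3.5}$$

*Then, with an absolute constant $C_0$, for all $U^0,u_0\in L^2(\mathbb T)$ and $|t-k\tau|\le\tau$,*

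$$\|U^k-u(t)\|\le\|U^0-u_0\|+C_0\big[(1+\alpha(t+\tau))N(u_0)+J(u_0)\big]^{1/2}.$$

*Proof.* By nonexpansiveness we may assume $U^0=u_0$. Both inequalities in (3.5) extend to all of $L^2$, because $E_h$ and $N$ are continuous and $E$ is a lower semicontinuous envelope. Define

$$Q(U,v)=\int\|U-v(\cdot+y)\|^2\,d\rho(y)=\|U\|^2+\|v\|^2-2\langle U,Kv\rangle.$$

Since $0\le K\le I$,

$$2Q(U,v)=\langle(I+K)(U-v),U-v\rangle+\langle(I-K)(U+v),U+v\rangle\ge\|U-v\|^2. \tag{3.6}$$

Let $y^j$ be as in Lemma 3.2, and let $v_j=u(j\tau/2)$. Use (2.6) with $z=Ky^j$, and (3.2) with $w=Kv_{j+1}$. Since $K=K^*$, we obtain

$$\begin{aligned}Q(y^j,v_{j+1})-Q(y^j,v_j)&\le\tau\big[E(Ky^j)-E(v_{j+1})\big],\\ Q(y^{j+1},v_{j+1})-Q(y^j,v_{j+1})&\le\tau\big[E_h(Kv_{j+1})-E_h(y^{j+1})\big].\end{aligned} \tag{3.7}$$

Both evolutions are nonexpansive and commute with all translations. Hence $N(y^j)\le N(u_0)$ and $N(v_j)\le N(u_0)$. Adding the two inequalities and using (3.5) gives

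$$Q(y^{j+1},v_{j+1})+J(y^{j+1})\le Q(y^j,v_j)+J(y^j)+2\tau\alpha N(u_0).$$

Therefore

$$\tfrac12\|y^{2k+1}-v_{2k+1}\|^2\le N(u_0)+J(u_0)+2(2t+3\tau)\alpha N(u_0).$$

By (3.3), $\|U^k-y^{2k+1}\|^2\le J(u_0)$. Finally, the semigroup is nonexpansive, so (2.6) with $z=Ku_0$ gives

$$\|v_{2k+1}-u(t)\|\le\sup_{t'\le3\tau/2}\|u(t')-u_0\|\le2\|u_0-Ku_0\|+\big(3\tau E(Ku_0)\big)^{1/2}.$$

Here $\|u_0-Ku_0\|^2\le N(u_0)$ and $\tau E(Ku_0)\le J(u_0)+\tau\alpha N(u_0)$. ∎

**Theorem 3.4.** *Let the bank be divisible, for instance a tensor-product bank. Let the shrinkage be channelwise and satisfy Assumption 2.2. For $u_0\in L^2(\mathbb T)$, let $u$ solve (2.4), and let $U^k$ be given by (2.3) with $U^0=T_hu_0$. Then, for all $t\ge0$ and $k\ge0$ with $|t-k\tau|\le\tau$,*

$$\|U^k-u(t)\|+\|U^k-T_hu(t)\|\le C\,\omega(u_0,h). \tag{3.8}$$

*The constant depends only on the bank and on $\phi$.*

*Proof.* By Proposition 3.1, Proposition 3.3 applies with $\alpha=0$. Together with (2.5), it bounds the first term. For the second, (2.7) gives $\|T_hu(t)-u(t)\|\le C\omega(u_0,h)$. ∎

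*Remark 3.5.*

1. We have $\omega(u_0,h)\le h\|\nabla u_0\|$ and $\omega(u_0,h)^2\le2h\|u_0\|_\infty|u_0|_{BV}$. Also $\omega(u_0,h)\to0$ for every $u_0\in L^2$.
2. Soft-thresholding with a fixed threshold in each channel is covered. The shrinkage functions may depend on $h$ in any way, with $u$ the solution for the corresponding $F$.
3. An undecimated tensor-product transform with a fixed number of levels is itself a tensor-product bank. It is therefore covered as well.

## 4. Further development

### 4.1. The Dirichlet problem

Let $\Omega=(0,1)^d$. Suppose that $\beta_\ell=e_\ell$ for $1\le\ell\le d$, and that $F(p)=\sum_{\ell\le d}F_\ell(p_\ell)$ with each $F_\ell$ even. Consider

$$u_t=\sum_{\ell=1}^d\partial_\ell\big[F_\ell'(\partial_\ell u)\big]\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{4.1}$$

This includes (1.1).

Extend $u_0$ to $\mathbb T$ so that it is odd in each variable. By uniqueness, the periodic solution stays odd. If $u_0\in H_0^1(\Omega)$, then (2.7) shows that its restriction satisfies

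$$u(t)\in H_0^1(\Omega),\qquad\|\nabla u(t)\|\le\|\nabla u_0\|.$$

This restriction is the weak solution of (4.1), and (2.6) holds on $\Omega$ for $z\in H_0^1(\Omega)$. For $L^2$ data, the same construction gives the continuous extension of the solution operator.

Let $O_h=\{j:0<j_\nu<1/h\text{ for all }\nu\}$. Define $T_h^0v$ by applying $T_h$ to the zero extension of $v$ and setting the entries outside $O_h$ to zero. Start from $U^0=T_h^0u_0$. The iterates in [12] are vectors supported on $O_h$, and we treat two ways of producing such vectors:

- *Odd reflection:* extend $U^0$ oddly, iterate on $\mathbb T$, and restrict the result to $O_h$. For B-spline banks the iterates stay odd.
- *Zero padding:* iterate on $\mathbb Z^d$ and reset the entries outside $O_h$ to zero after every step.

Regularity is measured by

$$\omega_0(v,\delta)=\inf_{z\in H_0^1(\Omega)}\big(\|v-z\|+\delta\|\nabla z\|\big),$$

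which tends to zero with $\delta$ for every $v\in L^2(\Omega)$.

**Theorem 4.1.** *In this setting, let the bank be divisible and let Assumption 2.2 hold. Let $u_0\in L^2(\Omega)$ and $|t-k\tau|\le\tau$.*

1. *With odd reflection, $\|U^k-T_h^0u(t)\|\le C\omega_0(u_0,h)$.*
2. *With zero padding,*
$$\|U^k-T_h^0u(t)\|\le C\omega_0\Big(u_0,\sqrt{(1+Bt)\,h\log(1/h)}\Big).$$
*For B-spline banks the logarithm can be omitted.*

*Proof.* The sampling, the semigroup, and both iterations are Lipschitz in the data, uniformly in $k$ and $t$. It therefore suffices to treat $u_0\in H_0^1$, with $\omega_0(u_0,\delta)$ replaced by $\delta M$, where $M=\|\nabla u_0\|$. Poincaré's inequality in the boundary strip gives

$$\|T_h^0z-z\|\le Ch\|\nabla z\|\qquad(z\in H_0^1). \tag{4.2}$$

Part 1 now follows from Propositions 3.1 and 3.3, applied to the odd extensions.

For part 2, extend all functions by zero and take the integrals defining $E$, $E_h$, and $Q$ over $\mathbb R^d$. Let $X$ be the space of $L^2$ functions vanishing outside the cells of $O_h$. Zero padding is the gradient iteration for $J|_X$, so Lemma 3.2 applies in $X$. Put $\Gamma=1+Bt$. Assumption 2.2 gives $B\tau\le Ch^2$, and (4.2) gives $\|D_\ell U^0\|\le CM$ for $\ell\le d$. Consequently

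$$J(U^0)\le C\tau BM^2\le Ch^2M^2,\qquad(2k+1)\tau B\le C\Gamma,\qquad\sum_{j\le2k}\|y^{j+1}-y^j\|\le C\Gamma^{1/2}M. \tag{4.3}$$

The last bound uses (3.3) and the Cauchy–Schwarz inequality. Also $\|y^j\|\le\|U^0\|\le CM$.

*A local average.* In Proposition 3.1, truncate $G$ to $|y|_1\le C\log(1/h)$, changing it by at most $h^4$ in $L^1$. The resulting operator $K'$ is self-adjoint, and $\|K-K'\|\le Ch^4$. For B-spline banks the $\kappa_\ell$ are probability measures, so $G$ is unnecessary and we take $K'=K=[\kappa]$.

We have $|F_\ell(p)-F_\ell(p')|\le B\max(|p|,|p'|)\,|p-p'|$, and $\|D_\ell\|\le C/h$ for $\ell\le d$. Thus (3.1) shows that $K'$ maps $L^2$ into $H^1$ and that

$$E_h(K'z)\le E(z)+CBh^2\|\nabla z\|^2,\qquad E(K'U)\le E_h(U)+CBh^2\|U\|^2. \tag{4.4}$$

Let $\delta$ be a large constant times $h\log(1/h)$, or times $h$ for B-spline banks, so that $K'$ enlarges supports by less than $\delta/4-h$. We may assume $\delta\le1$, since the error never exceeds $CM$.

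*Dilations.* Let $x_*$ be the center of $\Omega$, and put

$$Z_\lambda z(x)=\lambda z\big(x_*+(x-x_*)/\lambda\big).$$

Then $E(Z_\lambda z)=\lambda^dE(z)$ and $\|Z_\lambda z\|^2=\lambda^{d+2}\|z\|^2$. Take $\lambda=1+\delta$. By these identities, $v(t)=Z_\lambda u(t/\lambda^2)$ satisfies (2.6) for test functions in $H_0^1$ of the enlarged cube. Each $K'y^j$ is such a test function.

Set $v_j=v(j\tau/2)$ and $z_j=Z_{\lambda^{-2}}v_j$. The support of $z_j$ lies at distance at least $\delta/4$ inside $\Omega$. Hence

$$K'z_j\in X,\qquad E(z_j)\le E(v_j),\qquad\|z_j-v_j\|\le C\delta M.$$

The last bound follows by differentiating in the dilation parameter.

*Comparison.* Define $Q'(U,v)=\|U\|^2+\|v\|^2-2\langle U,K'v\rangle$. Repeat (3.7) for $Q'$, with the test functions $K'y^j$ and $K'z_{j+1}$. The second inequality acquires the extra term

$$2\langle y^{j+1}-y^j,K'(z_{j+1}-v_{j+1})\rangle\le C\delta M\|y^{j+1}-y^j\|.$$

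Summing, and using (4.3) and (4.4), we find

$$Q'(y^{2k+1},v_{2k+1})\le Q'(U^0,v_0)+C\big(h^2+\delta\Gamma^{1/2}+h^2\Gamma\big)M^2.$$

On these arguments $|Q-Q'|\le Ch^4M^2$. Also $Q(U^0,v_0)\le2\|U^0-v_0\|^2+2N(v_0)\le C\delta^2M^2$. By (3.6) and (3.3),

$$\|U^k-v_{2k+1}\|^2\le C\Gamma\delta M^2.$$

Let $t_1=(k+\frac12)\tau/\lambda^2$. Then $\|v_{2k+1}-u(t_1)\|\le C\delta M$, and (2.6) gives

$$\|u(t_1)-u(t)\|^2\le2|t_1-t|E(u_0)\le\big(2\delta t+\tfrac32\tau\big)BM^2\le C\Gamma\delta M^2.$$

A final use of (4.2) completes the proof. ∎

Under Assumptions 4.1, 4.2, and 4.5 of [12], Theorem 4.1 applies. It gives the conclusion of [12, Theorem 4.11] for either boundary rule, without assuming that solutions are smooth.

### 4.2. Channel-mixed shrinkage

When $F$ couples the channels, Jensen's inequality cannot be applied with a different kernel in each channel. We average on a larger scale instead. Let $n$ be the largest order $|\beta_\ell|$ among the channels on which $F\not\equiv0$ depends.

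**Theorem 4.2.** *Let the bank have accuracy $r$, and let Assumption 2.2 hold. For $u_0\in L^2(\mathbb T)$, $U^0=T_hu_0$, and $|t-k\tau|\le\tau$,*

$$\|U^k-u(t)\|+\|U^k-T_hu(t)\|\le C\big(1+B(t+\tau)\big)^{1/2}\,\omega\big(u_0,h^{r/(n+r)}\big).$$

*The bank need not be divisible.*

*Proof.* Discard the arguments on which $F$ does not depend. Put $\varepsilon=h^{r/(n+r)}\ge h$, and let $K$ be the Gaussian average with multiplier $e^{-\varepsilon^2|\xi|^2/2}$. Then $N(v)\le C\omega(v,\varepsilon)^2$.

We claim that, for smooth vector fields $\zeta$ and $e$, with $e$ of mean zero,

$$\int F(K\zeta+e)\le\int F(\zeta)+\frac B2\big\|(I-K^2)^{-1/2}e\big\|^2. \tag{4.5}$$

Let $\sigma=\nabla F(K\zeta+e)$, and let $F^*$ be the convex conjugate of $F$. Fenchel's equality and inequality give

$$\int F(K\zeta+e)-\int F(\zeta)\le\langle\sigma,e\rangle+\int F^*(K\sigma)-\int F^*(\sigma).$$

The function $F^*-|\cdot|^2/(2B)$ is convex [6, Theorem 18.15]. By Jensen's inequality, the right side is at most

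$$\langle\sigma,e\rangle-\frac1{2B}\langle(I-K^2)\sigma,\sigma\rangle.$$

Maximizing over $\sigma$ proves (4.5).

Let $\tilde D_\ell v=(D_\ell v)(\cdot-ha)$, with $a$ from Definition 2.1. This common translation does not change $E_h$. On the frequency lattice $\pi\mathbb Z^d$, the multiplier of $\tilde D-\mathcal D$ is bounded by $Ch^r|\xi|^{n+r}$. With $e=(\tilde D-\mathcal D)Kv$, we have

$$\tilde DKv=K\mathcal Dv+e,\qquad\mathcal DKv=K\tilde Dv-e.$$

Since $n+r\ge2$,

$$\frac{x^{2(n+r)}}{e^{x^2}-1}\le C\big(1-e^{-x^2/2}\big)\qquad(x>0).$$

Parseval's identity therefore gives

$$\big\|(I-K^2)^{-1/2}e\big\|^2\le Ch^{2r}\varepsilon^{-2(n+r)}N(v)=CN(v).$$

Thus (3.5) holds with $\alpha=CB$. Apply Proposition 3.3 and conclude as in Theorem 3.4. ∎

For second-order equations and B-spline banks, this gives order $h^{2/3}$ for $H^1$ data and order $h^{1/3}$ for bounded $BV$ data.

## 5. Sharpness of the estimates

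In this section, constants may also depend on the fixed equation. The time step is any step allowed by Assumption 2.2. For a fixed nonzero $F$, this forces $\tau\to0$ as $h\to0$. We fix $0<s\le1$ and, where a time $t$ is given, take $k=\lfloor t/\tau\rfloor$.

### 5.1. Channelwise shrinkage

The first example applies to every equation considered in [12, Theorem 4.11].

**Proposition 5.1.** *Let $d=2$ and use a B-spline bank. Fix odd, Lipschitz, strictly increasing fluxes $F_1',F_2'$ in (4.1). There are $t_0,c>0$ and data $u_{0,h}\in C_c^\infty(\Omega)$, with $\omega_0(u_{0,h},\delta)\le C\delta^s$ for all $\delta>0$, such that*

$$\|U^k-T_h^0u(t)\|\ge ch^s$$

*for either boundary rule, each fixed $t\in(0,t_0]$, and all small $h$.*

*Proof.* Let $a$ be the center of symmetry of $\phi$. Fix $0\ne\chi\in C_c^\infty(\Omega)$ and put

$$u_{0,h}(x)=h^s\chi(x)\prod_{\nu=1}^2\cos\pi(x_\nu/h-a_\nu).$$

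Then $\omega_0(u_{0,h},\delta)\le Ch^s\min(1,\delta/h)\le C\delta^s$. The samples are $U^0_j=h^s(-1)^{j_1+j_2}\chi_h(hj)$, where $\chi_h$ tends in $C^1$ to a nonzero multiple of $\chi$. In particular, $\|U^0\|\ge ch^s$.

The symbols of both active filters vanish at $(\pi,\pi)$. Hence $E_h(U^0)\le Ch^{2s}$, and (3.3) gives

$$\|U^k-U^0\|\le C\sqrt{t+\tau}\,h^s.$$

For small $t_0$ and $h$, it follows that $\langle U^k,U^0\rangle\ge\frac12\|U^0\|^2$.

On the other hand, (2.6) with $z=0$ gives $2tE(u(t))\le\|u_{0,h}\|^2\to0$. Each $F_\ell$ is even, convex, and positive away from zero. So Jensen's and Poincaré's inequalities give $\|u(t)\|_{W^{1,1}}\to0$. Pairing adjacent terms in the alternating sum, we obtain

$$|\langle T_h^0u(t),U^0\rangle|\le Ch^{1+s}\|u(t)\|_{W^{1,1}}=o(h^{2s}).$$

The Cauchy–Schwarz inequality completes the proof. ∎

Taking odd extensions shows that the rate in Theorem 3.4 is sharp as well. Its hypothesis on the filters is also necessary.

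**Proposition 5.2.** *A bank satisfies the conclusion of Theorem 3.4 if and only if it is divisible.*

*Proof.* Only necessity remains. Fix $\ell\ge1$, and take $F(p)=p_\ell^2/2$ and $u_0=\cos(\xi\cdot x)$ with $\xi\in\pi\mathbb Z^d$. By nonexpansiveness, (3.8) remains true, with a larger constant, for $U^0=u_0$. Put $\theta=h\xi$ and let $\tau\to0$. Then

$$\Big|e^{-t|\hat q^{(\ell)}(\theta)|^2/c_\ell^2}-e^{-t|C_\ell\theta^{\beta_\ell}|^2/c_\ell^2}\Big|\le C|\theta|\qquad\text{for all }t\ge0.$$

If $|\hat q^{(\ell)}(\theta)|>2|C_\ell\theta^{\beta_\ell}|$, a suitable $t$ makes the left side at least $e^{-1/4}-e^{-1}$. This is impossible for small $\theta$. The available $\theta$ are dense, so $|\hat q^{(\ell)}(\theta)|\le2|C_\ell\theta^{\beta_\ell}|$ near the origin.

By analyticity, $\hat q^{(\ell)}$ vanishes to order at least $\beta_{\ell,\nu}$ on each hyperplane $\theta_\nu=0$. As a Laurent polynomial, it is therefore divisible by each of the pairwise coprime factors $(e^{i\theta_\nu}-1)^{\beta_{\ell,\nu}}$, and hence by their product. ∎

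### 5.2. Channel-mixed shrinkage

**Proposition 5.3.** *Let $d=2$ and use a B-spline bank of order $m\ge n$. Index the channels by their vanishing moments, and let*

$$F(p)=\tfrac12\big(2^np_{(n,0)}-p_{(0,n)}\big)^2.$$

*There are periodic data with $\omega(u_{0,h},\delta)\le C\delta^s$ for all $\delta>0$ such that, for each fixed $t>0$ and all small $h$,*

$$\|U^k-T_hu(t)\|\ge c(t)\,h^{2s/(n+2)}.$$

*Thus the exponent of Theorem 4.2 is sharp for these banks.*

*Proof.* Choose $R\in\pi\mathbb N$ with $Rh^{2/(n+2)}\to1$, and let $u_{0,h}=R^{-s}\cos R(x_1+2x_2)$. This function has the stated modulus of continuity. Its energy is zero, so the solution is stationary.

Put $\theta=hR$. At the frequency $(R,2R)$, the multiplier of $2^nD_{(n,0)}-D_{(0,n)}$ has modulus

$$\Big(\frac2h\Big)^n|\hat q^{(0)}(\theta,2\theta)|\,\Big|2^n\tan^n\frac\theta2-\tan^n\theta\Big|=\Big(\frac2h\Big)^n\frac n4\theta^{n+2}(1+o(1))\longrightarrow2^{n-2}n.$$

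So $k$ steps multiply $u_{0,h}$ by a factor tending to $e^{-4^{n-2}n^2t}<1$. Sampling changes the error by at most $ChR\|u_{0,h}\|=o(R^{-s})$. ∎

### 5.3. Zero padding

**Proposition 5.4.** *Let $d=2$, and use zero padding with the B-spline bank of order $m\ge3$. For the heat equation with $u_0=\sin\pi x_1\sin\pi x_2$ and any $T>0$, there is $c>0$ such that, for all small $h$,*

$$\max_{k\tau\le T}\|U^k-T_h^0u(k\tau)\|\ge c\,h^{m/(2m-2)}.$$

*Hence, for $H_0^1$ data, no exponent greater than $1/2$ is valid in Theorem 4.1(2) for all B-spline banks.*

*Proof.* Here $u(t)=e^{-2\pi^2t}u_0$. Replace the samples $T_h^0u(k\tau)$ by point values, and call the resulting maximal error $\epsilon_h$. This changes the error by $O(h)$, which is negligible because $m\ge3$. All discrete norms and inner products below are taken over $O_h$.

On $O_h$ the iteration is $U^{k+1}=U^k-\tau AU^k$, where $A=A_1\otimes A_0+A_0\otimes A_1$. The operators $A_0$ and $A_1$ have stencil $[-m,m]$ and symbols

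$$\cos^{2m}(\theta/2)\qquad\text{and}\qquad4h^{-2}\sin^2(\theta/2)\cos^{2m-2}(\theta/2).$$

Test the iteration with a vector $\psi$ supported on $O_h$, and sum over $k<\lfloor T/\tau\rfloor$. This gives

$$\big|b_h\langle u_0,A\psi\rangle-a_h\langle u_0,\psi\rangle\big|\le\epsilon_h\big(2\|\psi\|+T\|A\psi\|\big), \tag{5.1}$$

where $b_h\to b=(1-e^{-2\pi^2T})/(2\pi^2)$ and $a_h\to2\pi^2b$.

Choose a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$. Choose a smooth $\eta$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Let $P$ be the polynomial of degree at most $m-1$ with $P(l)=-(-1)^l$ for $l=1-m,\dots,0$. Put

$$R=h^{-1/(m-1)},\qquad p(x)=P(x)\eta(x/R),\qquad w_l=(-1)^lp(l),$$

and define

$$\psi_j=\big(\eta(hj_1)+w_{j_1}\big)\chi(hj_2)\qquad(j\in O_h).$$

This formula vanishes for $1-m\le j_1\le0$. For small $h$, we may therefore compute $A\psi$ on $O_h$ by applying $A$ to its two summands, each given by its formula on all of $\mathbb Z^2$.

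For the smooth summand $\Theta(x)=\eta(x_1)\chi(x_2)$, we have $A\Theta=-\Delta\Theta+O(h^2)$. By Green's identity, its contribution inside the absolute value in (5.1) tends to

$$b\int_\Omega(\Theta\Delta u_0-u_0\Delta\Theta)=-\pi b\int_0^1\chi(x)\sin\pi x\,dx\ne0.$$

For the oscillatory summand, note that $|p^{(\alpha)}|\le C_\alpha h^{-1}R^{-\alpha}$ on $[1-m,\infty)$ for every integer $\alpha\ge0$. The symbol of $A_1$ has a zero of order $2m-2$ at $\pi$, and $h^{-2}R^{-(2m-2)}=1$. Therefore each of $w$, $A_0w$, and $A_1w$ has the form $(-1)^l\tilde p(l)$ for $l\ge1$, where on $[1,\infty)$

$$|\tilde p|\le\frac Ch,\qquad|\tilde p'|\le\frac C{hR},\qquad\tilde p(x)=0\ \text{ for }x\ge R/2+m.$$

The function $\tilde p(x)\sin\pi hx$ thus has a uniformly bounded derivative. Pairing adjacent terms gives

$$\Big|h\sum_{l\ge1}(-1)^l\tilde p(l)\sin\pi hl\Big|\le ChR\longrightarrow0.$$

The samples of $\chi$ and their images under $A_0$ and $A_1$ are uniformly bounded. So the oscillatory summand contributes $o(1)$, and the left side of (5.1) is bounded below by a positive constant.

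The same bounds give

$$\|\psi\|+\|A\psi\|\le Ch^{-1}(hR)^{1/2}=Ch^{-m/(2m-2)}.$$

Inserting this in (5.1) proves the estimate. Finally, $m/(2m-2)\to1/2$ as $m\to\infty$. ∎
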